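# Margin Maximization as Lossless Maximal Compression in Finite Ensembles: A Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolaou, Reeve and Brown proved that, on a noiseless dataset, a model is a *lossless maximal compressor* exactly when it is an invertible transformation of a margin maximizer. Their theorem maximizes over all functions, so every margin can be made equal to 1. We determine when the equivalence survives maximization over weighted votes of $d$ base learners. For $n$ examples and independent subgaussian base learners, including binary ones, it holds with probability $e^{-\lambda}+o(1)$, where $\lambda=e^{-3/4}n^{3/2}d^{-1/2}(\pi\log(d/n))^{-1/4}$. The threshold is therefore $d\asymp n^3/\sqrt{\log n}$, whereas margin 1 requires exponentially many random binary learners. Below the threshold we find how much irrelevant information the margin maximizer retains. The theorem also locates the threshold for support vector proliferation in the $\ell_1$ support vector machine, answering a question of Ardeshir, Sanford and Hsu.

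## 1 Introduction

A classifier's scores on its training set can carry information about the labels, and also information about the inputs that has no bearing on the labels. Nikolaou, Reeve and Brown [1] call a model that keeps all of the former and none of the latter a *lossless maximal compressor* (LMC). Their main theorem identifies the LMCs of a noiseless dataset with its margin maximizers, up to an invertible transformation. They go on to suggest that boosting and related methods typically produce LMCs.

Their theorem does not decide this, because it places no restriction on the model. An ensemble can only combine the base learners available to it. Its best margin may be far below 1, and then nothing forces the examples of a class to share a score.

In this paper we extend the equivalence to such ensembles. We give a criterion valid for any finite family of base learners that separates the data. For random base learners we then find the limiting probability of the equivalence, including its constant. This probability is the same for all subgaussian distributions.

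The closest work concerns *support vector proliferation*, the event that every example attains the minimum margin. For the Euclidean margin it was studied in [2,3], and Ardeshir, Sanford and Hsu [4] located its threshold at $d=2n\log n$ for Gaussian features. For the $\ell_1$ margin, which is the one relevant to boosting, they conjectured a transition at some $d=\omega(n\log n)$. We know of no earlier determination of this threshold.

For Gaussian features, sharp estimates are available for $\ell_1$ interpolators [5,6] and $\ell_1$ margin maximizers [7]. The estimate of Kur and Pathak [6, Theorem 3] already points to the cubic scale in the Gaussian case. Its error term is too large to give the limiting probability, and it does not cover binary learners. Stojanovic, Donhauser and Yang [7] name Gaussianity as a major limitation of their analysis. Finally, Nikolaou [8] has recently revised the LMC framework. That work characterizes minimal sufficient representations for general losses, shows that LMCs generally do not exist under label noise, and sets margins aside.

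Our proof builds on Gordon's inequality [9], used in both directions as in [10], and on the Gaussian quantile parametrization of [5]. The smoothing and replacement argument, and the separate treatment of a few large coordinates, adapt ideas from [11,12,13].

## 2 Background

### 2.1 Binary classification

The dataset $\mathcal S=\{(\mathbf x^i,y^i)\}_{i=1}^n$ has labels in $\{-1,1\}$ and distinct inputs, so it is noiseless. The smaller class has $n_*\ge1$ examples. A *model* is a real-valued function $f$ of the input.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $Q$ is the upper tail of the standard normal distribution.

### 2.2 Information theory

Let $(X,Y)$ be uniform on $\mathcal S$ and let $F=f(X)$. Following [1], $f$ is *lossless* if $I_{\mathcal S}(F;Y)=I_{\mathcal S}(X;Y)$. It is an *LMC* if, in addition, its *excess information*
$$\Delta(f)=I_{\mathcal S}(F;X)-I_{\mathcal S}(F;Y)=H_{\mathcal S}(F\mid Y)$$
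is zero.

### 2.3 Margin maximization

Given base learners $\phi_1,\dots,\phi_d$, put $A_{ij}=y^i\phi_j(\mathbf x^i)$. The ensemble $\sum_jw_j\phi_j$ has margin $(Aw)_i$ on example $i$. We consider two sets of weights:

- **Voting ensembles:** $\mathcal W=\{w\ge0:\sum_jw_j=1\}$. Here we set $D=d$.
- **Signed ensembles:** $\mathcal W=\{w:\|w\|_1\le1\}$. Here we set $D=2d$.

The maximum margin is $\gamma=\max_{w\in\mathcal W}\min_i(Aw)_i$. Let $\hat w$ attain it, with ties broken by least Euclidean norm. We call $\hat f=\sum_j\hat w_j\phi_j$ *the margin maximizer*.

## 3 Lossless maximal compression & margin maximization in ensembles

All proofs are in the Supplementary Material.

### 3.1 Arbitrary base learners: Counting slack examples

**Definition 1 (Equivalence).** *The equivalence holds* if the LMCs of $\mathcal S$ are exactly the models $f$ such that $g\circ f=\hat f$ on $\mathcal S$ for some invertible $g:\mathbb R\to\mathbb R$.

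**Definition 2 (Slack examples).** Example $i$ is *slack* if $(A\hat w)_i>\gamma$. The number of slack examples is $N$.

**Lemma 1.** *Suppose $\gamma>0$. Then $\hat f$ is lossless, and the equivalence holds if and only if $\Delta(\hat f)=0$. Moreover,*
$$N\log(n_*/N)\le n\,\Delta(\hat f)\le N(1+\log n),$$
*where the left side is $0$ if $N=0$. In particular, the equivalence holds if $N=0$ and fails if $0<N<n_*$.*

Theorem 1 of [1] is the case in which the base learners are all $2^n$ sign patterns on $\mathcal S$. Their votes give every $[-1,1]$-valued model, so $\gamma=1$ and $N=0$.

For a set $I$ of examples with $0<|I|<n$, let $\gamma^I$ and $\hat w^I$ be defined as above after deleting $I$.

**Lemma 2.** *All examples in $I$ are slack if and only if $(A\hat w^I)_i>\gamma^I$ for all $i\in I$.*

Thus we can test whether a group of examples is slack using a model that has seen none of them. This is a many-example version of the classical leave-one-out argument; see [3, Lemma 1] for the Euclidean margin.

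### 3.2 Random base learners: Where the equivalence begins

**Assumption.** We have $A_{ij}=\mu+s\zeta_{ij}$ with $s>0$ and $\mu\ge0$, and with $\mu=0$ for signed ensembles. The $\zeta_{ij}$ are independent and *standardized*, meaning that for a fixed $K$,
$$\mathbb E\zeta_{ij}=0,\qquad \mathbb E\zeta_{ij}^2=1,\qquad \mathbb Ee^{t\zeta_{ij}}\le e^{K^2t^2/2}\quad(t\in\mathbb R).$$
As $n\to\infty$, we have $d/n\to\infty$, $\log d=n^{o(1)}$ and $\liminf n_*/n>0$.

One example is a vote of binary classifiers, each correct on each example independently with a fixed probability $q\in[1/2,1)$. For $q=1/2$ this samples $d$ of the $2^n$ sign patterns. Another example is the $\ell_1$ support vector machine with fixed labels and independent standardized features, as in [4].

**Theorem 1.** *Under the Assumption, put*
$$\lambda=\frac{e^{-3/4}\,n^{3/2}}{D^{1/2}\,(\pi\log(D/n))^{1/4}}.$$

1. *The model $\hat f$ is lossless with probability tending to 1, and*
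$$\mathbb P(\text{the equivalence holds})=\mathbb P(N=0)+o(1)=e^{-\lambda}+o(1).$$
2. *If $\lambda\to\lambda_0<\infty$, then $N$ converges in distribution to $\mathrm{Poisson}(\lambda_0)$. If $\lambda\to\infty$, then $N/\lambda\to1$ in probability.*
3. *If $d=n^{a+o(1)}$ with $1<a<3$, then with probability tending to 1,*
$$\Delta(\hat f)\asymp\sqrt{n/d}\,(\log n)^{3/4},$$
*with constants depending only on $a$.*

Table 1 lists the resulting regimes.

| Size of the base family | Slack examples | Limiting probability of the equivalence |
|---|---|---|
| $D\ll n^3/\sqrt{\log n}$ | $N\sim\lambda\to\infty$ | $0$ |
| $D\sim t\,n^3/\sqrt{\log n}$ | Poisson | $\exp\left(-e^{-3/4}(2\pi)^{-1/4}t^{-1/2}\right)$ |
| $D\gg n^3/\sqrt{\log n}$ | none | $1$ |

*Table 1. The three regimes of Theorem 1.*

### 3.3 The optimal weights: Why the exponent is three

Define $h$ by $DQ(h)=n$. For a standard normal $G$, let $m_k=\mathbb E[(G-h)^k\mid G>h]$, and put
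$$\sigma=\sqrt{m_2},\qquad r=\sigma/m_1,\qquad V=\sqrt{h/m_1}.$$
Call a sequence *negligible* if it is $O(h^{-k})$ for every $k$. An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$.

**Proposition 1.** *Under the Assumption with $\mu=0$ and $s=1$, there is a negligible $\varepsilon_n$ such that, with overwhelming probability, every $w\in\mathcal W$ of margin $\gamma$ satisfies*
$$|\sqrt n\,\gamma-V|+\big|\sqrt n\,\|w\|-r\big|+\sqrt n\,\|w\|_\infty\le\varepsilon_n .$$
*The bounds depend on the distributions of the entries only through $K$.*

The weights are therefore well spread, and the margin of a deleted example is nearly normal with standard deviation $r/\sqrt n$. By Lemma 2, an example is slack with probability about $Q(V/r)$. Since $V/r\sim h/\sqrt2$, this is roughly $\sqrt{Q(h)}=\sqrt{n/D}$, which falls below $1/n$ near $D=n^3$.

## 4 Consequences

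**The equivalence does not need large margins.** Take uniformly random binary learners and $d=n^3$. The equivalence holds with probability tending to 1, although $\gamma\sim2\sqrt{(\log n)/n}\to0$. Margin 1, on which the argument of [1] relies, requires one learner to be correct on every example. That has probability at most $d2^{-n}$.

**Losslessness comes long before compression.** For $n\ll d\ll n^3/\sqrt{\log n}$, the margin maximizer is with high probability lossless but not an LMC. For example, at $d=n^2$ its excess information is of order $n^{-1/2}(\log n)^{3/4}$.

**The norm changes the transition.** The event $N=0$ is support vector proliferation. Theorem 1 confirms the prediction of [4] that the $\ell_1$ threshold is $\omega(n\log n)$. Unlike the Euclidean transition, this one is not sharp: every constant multiple of $n^3/\sqrt{\log n}$ gives a limiting probability strictly between 0 and 1.

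## 5 Discussion

We have extended the equivalence of [1] from unrestricted models to finite ensembles, and found how many independent base learners it needs.

The result concerns the exact maximizer and its unbinned scores, not the iterates of a boosting algorithm. It makes no claim about test error, for which [8] shows training-set compression to be an unreliable guide. We have not treated bounded $d/n$ or exponentially large $d$. Lemmas 1 and 2 also apply to dependent learners such as decision trees, but the threshold for them remains open.

## Supplementary Material: Proofs

### A. The deterministic lemmas

**Proof of Lemma 1.** As in [1], a model is an LMC exactly when $H_{\mathcal S}(Y\mid F)=H_{\mathcal S}(F\mid Y)=0$. This means that it takes one value on each class and the two values differ. Invertible maps preserve this property, and any two such models are related on $\mathcal S$ by an invertible affine map. Hence the equivalence holds exactly when $\hat f$ is an LMC. Since $\gamma>0$, the sign of $\hat f$ determines the label, so $\hat f$ is lossless.

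Let class $y$ have $n_y$ examples, $N_y$ of them slack. Let $c_i$ count the examples with the same class and score as example $i$. Then
$$n\Delta(\hat f)=\sum_i\log(n_{y^i}/c_i).$$
A slack example has $1\le c_i\le N$, so its term lies between $\log(n_*/N)$ and $\log n$. The remaining examples of class $y$ contribute $(n_y-N_y)\log\frac{n_y}{n_y-N_y}\in[0,N_y]$. ∎

**Proof of Lemma 2.** Let $P$ and $P^I$ be the convex sets of maximizers before and after deleting $I$. Note that $\gamma\le\gamma^I$.

Suppose $(A\hat w^I)_i>\gamma^I$ on $I$. Then $\hat w^I$ has margin $\gamma^I$ on all of $\mathcal S$, so $\gamma=\gamma^I$ and $\hat w^I\in P\subseteq P^I$. The tie-breaking rule gives $\hat w=\hat w^I$, and every example in $I$ is slack.

Conversely, suppose every example in $I$ is slack. The concave functions $\min_i(Aw)_i$ and $\min_{i\notin I}(Aw)_i$ then agree near $\hat w$. So $\hat w$ is a local, hence global, maximizer of the second function on $\mathcal W$. Thus $\gamma^I=\gamma$, and $P^I$ agrees with $P$ near $\hat w$. It follows that $\hat w$ is a local, hence global, minimizer of the norm on $P^I$. Therefore $\hat w^I=\hat w$, which gives the claim. ∎

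### B. Conventions and elementary estimates

Replacing $A$ by $(\zeta_{ij})$ changes neither $\hat w$ nor $N$, and a positive margin for $(\zeta_{ij})$ gives a positive margin for $A$. We therefore take $\mu=0$ and $s=1$, and let $n$ be large.

Constants $c,C>0$ depend only on $K$. The symbol $\varepsilon$ denotes a quantity bounded in absolute value by a deterministic negligible sequence, uniformly over the vectors and distributions under discussion. It may change between occurrences.

We have $h\sim\sqrt{2\log(D/n)}\to\infty$ and $h=n^{o(1)}$. Hence $n^{-c}$, $e^{-ch^2}$ and $(n/d)^c$ are negligible. Taking square roots and multiplying by powers of $h$ preserve negligibility.

**The constants.** Write $m_k=J_k/J_0$, where $J_k=\int_0^\infty x^ke^{-hx-x^2/2}\,dx$. Integration by parts gives $hm_1+m_2=1$. Consequently, for every real $\rho$,
$$\sqrt{V^2+r^2}=\frac1{m_1}=h+\frac{m_2}{m_1},\qquad V^2+\rho^2-(h+\sigma\rho)^2=(1-\sigma^2)(\rho-r)^2.\tag{1}$$
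Expanding $e^{-x^2/2}$ gives
$$J_k=\frac{k!}{h^{k+1}}\Big(1-\frac{(k+1)(k+2)}{2h^2}+O(h^{-4})\Big).$$
So $V\sim h$, $\sigma\sim\sqrt2/h$, $r\to\sqrt2$, and
$$(V/r)^2=hJ_1/J_2=h^2/2+3/2+o(1).$$
Using $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ at $x=V/r$ and at $x=h$, we obtain
$$Q(V/r)^2\sim\frac{e^{-3/2}e^{-h^2/2}}{\pi h^2}\sim\frac{e^{-3/2}\,n}{D\sqrt{\pi\log(D/n)}}=\Big(\frac\lambda n\Big)^2.\tag{2}$$

**Gaussian exceedances.** Let $g\sim\mathcal N(0,I_d)$. Put $p_j=(g_j-h)_+$ for voting ensembles and $p_j=(|g_j|-h)_+$ for signed ensembles. In both cases $\mathbb P(p_j>0)=n/d$. The sum $\sum_jp_j^k$ has mean $nm_k$ and variance at most $nm_{2k}$. By Chebyshev's inequality and a union bound, with probability tending to 1,
$$|\operatorname{supp}p|\le3n,\qquad\|p\|_\infty\le n^{0.01},\qquad\Big|\sum_jp_j^k-nm_k\Big|\le n^{0.6}\quad(k=1,2).\tag{3}$$

**The matrix.** The subgaussian tail bound, the operator norm bound [14, Theorem 4.4.5] and Bernstein's inequality [14, Theorem 2.8.1] give, with overwhelming probability,
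$$\max_{i,j}|A_{ij}|\le n^{0.1},\qquad\|A\|_{\rm op}\le C\sqrt d,\qquad\|A\mathbf 1\|\le C\sqrt{nd}.\tag{4}$$

**Notation and rounding.** Put $u=\mathbf 1/\sqrt n\in\mathbb R^n$ and
$$M(w)=\sqrt n\min_i(Aw)_i,\qquad\rho(w)=\sqrt n\|w\|,\qquad\rho_*(w)=\sqrt{\rho(w)^2-n\|w\|_\infty^2}.$$
A *grid vector* has coordinates in $(nd)^{-2}\mathbb Z$. *Rounding* moves each coordinate towards zero onto this grid. It moves a vector of $\mathbb R^n$ or $\mathbb R^d$ by at most $n^{-2}d^{-1}$ in $\ell_1$ norm. On the event (4), it therefore changes $M(w)$ negligibly, and likewise $\langle z,Aw\rangle$ when $\|z\|\le1$ and $\|w\|_1\le1$. The number of grid vectors in $[-1,1]^d$ with at most $k$ nonzero coordinates is at most $\exp(Ck\log d)$.

### C. A comparison inequality

**Lemma 3.** *Let $B$ be a matrix of any size with independent standardized entries. Let $E_1,E_2$ be finite nonempty sets of vectors of matching dimensions such that, for all $x\in E_1$ and $y\in E_2$,*
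$$\log|E_1|+\log|E_2|\le L:=n^{1.01},\qquad\|x\|\|y\|\le R:=n^{-0.499},\qquad\|x\|_\infty\|y\|_\infty\le\delta:=n^{-1.3}.$$
*Let $\psi:E_1\times E_2\to\mathbb R$ be deterministic, and let $g,\xi$ be independent standard normal vectors. Suppose that*
$$\min_{x}\max_{y}\big[\|x\|\langle g,y\rangle+\|y\|\langle\xi,x\rangle+\psi(x,y)\big]\ge a$$
*with probability at least $1/2$. Then, for $n\ge n_0(K)$, with probability at least $1-\exp(-n^{0.96})$,*
$$\Gamma(B):=\min_x\max_y\big[x^\top By+\psi(x,y)\big]\ge a-n^{-0.01}.$$
*The same holds with $\max_x\min_y$ in both places, hypothesis "$\le a$", and conclusion "$\le a+n^{-0.01}$".*

**Proof.** The last assertion follows from the first by negation.

*Gaussian entries.* Let $G$ be a standard normal matrix and $g_0$ an independent standard normal variable. Put
$$\Gamma_0=\min_x\max_y\big[x^\top Gy+g_0\|x\|\|y\|+\psi(x,y)\big].$$
Gordon's inequality ([9]; see also [10, Lemma A.1]) states that $\mathbb P(\Gamma_0\ge a)$ is at least the probability in the hypothesis. Since $\Gamma_0$ is $\sqrt2R$-Lipschitz in $(G,g_0)$, its variance is at most $2R^2$. Chebyshev's inequality gives $\mathbb E\Gamma_0\ge a-2R$, and so $\mathbb E\Gamma(G)\ge a-3R$. As $\Gamma$ is $R$-Lipschitz, Gaussian concentration yields, for $\theta>0$,
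$$\log\mathbb Ee^{-\theta\Gamma(G)}\le\theta\,(-a+3R+\theta R^2/2).\tag{5}$$

*Smoothing.* Take $\beta=n^{1.1}$ and $\theta=n^{0.98}$, so that $\theta\le\beta\le1/\delta$. Define the following functions of the matrix:
$$e_{xy}=e^{\beta(x^\top By+\psi(x,y))},\qquad Z_x=\sum_ye_{xy},\qquad Z=\sum_xZ_x^{-1},\qquad T=Z^{\theta/\beta}.$$
Then $|\log T+\theta\Gamma|\le\theta L/\beta$. The weights $\pi_{xy}=e_{xy}/(Z_x^2Z)$ sum to 1. Put $\Pi_{ij}=\sum_{x,y}\pi_{xy}|x_iy_j|^3$, so that $\sum_{i,j}\Pi_{ij}\le\delta R^2$.

Fix $(i,j)$, let $\partial$ denote differentiation in $B_{ij}$, and put $\omega_x=\sum_y(e_{xy}/Z_x)|x_iy_j|^3$. For $l=1,2,3$, Jensen's inequality gives $|\partial^lZ_x|\le\beta^l\omega_x^{l/3}Z_x$. Hence
$$|\partial^l(Z_x^{-1})|\le C\beta^l\omega_x^{l/3}Z_x^{-1}.$$
Summing over $x$ and using Jensen's inequality again gives $|\partial^lZ|\le C\beta^l\Pi_{ij}^{l/3}Z$. Every term of $\partial^3T$ carries the factor $\theta/\beta\le1$, so
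$$|\partial^3T|\le C\theta\beta^2\,T\,\Pi_{ij}.\tag{6}$$
Also, changing one entry by $t$ multiplies each $\pi_{xy}$ by a factor within $e^{\pm4|t|}$, and $T$ by a factor within $e^{\pm|t|}$. So $T\Pi_{ij}$ changes by a factor within $e^{\pm5|t|}$.

*Interpolation.* With $G$ independent of $B$, let $B_t=\sqrt tB+\sqrt{1-t}\,G$ and $\varphi(t)=\mathbb ET(B_t)$. The contribution of entry $(i,j)$ to $2\varphi'(t)$ is $\mathbb E[\zeta'\,\partial T(B_t)]$, where
$$\zeta'=B_{ij}/\sqrt t-G_{ij}/\sqrt{1-t}.$$
Let $\zeta=(B_t)_{ij}$, and let $B^0$ be $B_t$ with this entry set to zero. Then $B^0$ is independent of $(\zeta,\zeta')$, and $\mathbb E\zeta'=\mathbb E\zeta\zeta'=0$. The constant and linear terms in the Taylor expansion of $\partial T$ about $B^0$ therefore contribute nothing. By (6), the contribution has absolute value at most
$$C\theta\beta^2\;\mathbb E\big[|\zeta'|\zeta^2e^{5|\zeta|}\big]\;\mathbb E\big[(T\Pi_{ij})(B^0)\big].$$
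The first expectation is at most $C(t^{-1/2}+(1-t)^{-1/2})$. The second is at most $e^5\,\mathbb E[(T\Pi_{ij})(B_t)]$, because $\mathbb Ee^{-5|\zeta|}\ge e^{-5}$. Summing over entries gives
$$|\varphi'(t)|\le C\big(t^{-1/2}+(1-t)^{-1/2}\big)\,\theta\beta^2\delta R^2\,\varphi(t).$$
Integrating, and using (5), we find
$$\theta^{-1}\log\mathbb Ee^{-\theta\Gamma(B)}\le-a+3R+\frac{\theta R^2}2+\frac{2L}\beta+C\beta^2\delta R^2=-a+O(n^{-0.018}).$$
Markov's inequality completes the proof. ∎

### D. A lower bound on the margin

**Lemma 4.** *With overwhelming probability, $\sqrt n\,\gamma\ge V-\varepsilon$.*

**Proof.** Let $S(z)=\max_{w\in\mathcal W}\langle z,Aw\rangle$. By the minimax theorem, $\sqrt n\gamma$ is the minimum of $S(z)/\langle z,u\rangle$ over unit vectors $z\ge0$. It suffices to show that, for all unit $z$,
$$S(z)\ge c\qquad\text{and}\qquad S(z)\ge V\langle z,u\rangle-\varepsilon,\tag{7}$$
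since these give $V\langle z,u\rangle\le(1+\varepsilon)S(z)$.

*First bound.* For fixed unit $z$, the variables $(A^\top z)_j$ are independent and standardized. They are centred with bounded fourth moments, so their positive parts have mean at least $c$. By Hoeffding's inequality for subgaussian variables, $d^{-1}\sum_j((A^\top z)_j)_+\ge c/2$ except with probability $e^{-c'd}$. On (4), this average is $C$-Lipschitz in $z$. A union bound over a net of the sphere of size $e^{O(n)}$ proves the first bound, because $d/n\to\infty$.

*Second bound.* Round $z$ and write it as $z'+v$, where $v$ contains the coordinates of magnitude above $n^{-0.45}$. The support $J$ of $v$ has size at most $n^{0.9}$. Hence $|\langle v,u\rangle|\le n^{-0.05}$, and there are at most $\exp(n^{0.9+o(1)})$ choices of $v$.

Fix $v$, condition on the rows in $J$, and put $b=A^\top v$. We need only consider values of these rows for which
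$$\|b\|\le C\sqrt d,\qquad\Big|\sum_jb_j\Big|\le C\sqrt{nd},$$
since (4) implies both bounds for every $v$. We apply Lemma 3 to the remaining rows with the following choices:

- $E_1$ consists of the grid vectors $z'$ supported off $J$ with $\|z'\|\le1$ and $\|z'\|_\infty\le n^{-0.45}$.
- $E_2$ consists of the roundings of those $w\in\mathcal W$ with at most $3n$ nonzero coordinates, $\rho(w)\le3$ and $\|w\|_\infty\le n^{-0.9}$.
- $\psi(z',w)=\langle b,w\rangle-V\langle z',u\rangle$.

The three size conditions of the lemma hold. To check its Gaussian hypothesis, take
$$w_j=\operatorname{sign}(g_j)\,p_j\Big/\sum_kp_k.$$
On (3), the rounding of $w$ belongs to $E_2$, and (1) gives
$$\rho(w)=r+\varepsilon,\qquad\langle g,w\rangle=h+\frac{\sum_j p_j^2}{\sum_j p_j}=\sqrt{V^2+r^2}+\varepsilon.$$

Given (3), the coordinates of $w$ are exchangeable. Under a uniform permutation of them, $\langle b,w\rangle$ has mean $(\sum_j b_j)(\sum_j w_j)/d=O(\sqrt{n/d})$ and variance at most $\|b\|^2\|w\|^2/(d-1)=O(1/n)$. So $\langle b,w\rangle=\varepsilon$ with probability tending to 1.

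With probability tending to 1 we also have $|\langle\xi,u\rangle|\le n^{0.1}$ and $\|\xi\|\le\sqrt n+n^{0.1}$, where $\xi\sim\mathcal N(0,I_n)$. Let $z'_\perp$ be the component of $z'$ orthogonal to $u$. On these events, for every $z'\in E_1$,
$$\|z'\|\langle g,w\rangle+\|w\|\langle\xi,z'\rangle+\psi(z',w)\ \ge\ \sqrt{V^2+r^2}\,\|z'\|-r\|z'_\perp\|-V\langle z',u\rangle-\varepsilon\ \ge\ -\varepsilon,$$
by the Cauchy–Schwarz inequality. Rounding $w$ changes the left side negligibly.

Lemma 3 and a union bound over $v$ now give, for every rounded $z$, some $w\in E_2$ with $\langle z,Aw\rangle\ge V\langle z,u\rangle-\varepsilon$. Undoing the roundings proves (7). ∎

### E. An upper bound for all sparse weights

Call $w$ *admissible* if it has at most $3n$ nonzero coordinates, $\|w\|_1\le1$, $\rho(w)\le3$, and, for voting ensembles, $w\ge0$.

**Lemma 5.** *With overwhelming probability, every admissible $w$ with $M(w)\ge0$ satisfies*
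$$V M(w)\le\chi(w)+\varepsilon,\qquad\chi(w):=\sqrt{V^2+\rho(w)^2}\,\big(h\|w\|_1+\sigma\rho_*(w)\big)-\rho(w)^2.$$

**Proof.** Rounding preserves admissibility and changes both sides negligibly. So it suffices to treat admissible grid vectors with $M(w)\ge-1$.

Write $w=w'+v$, where $v$ contains the coordinates of magnitude above $n^{-0.9}$. Its support $J$ has size at most $n^{0.9}$, so there are at most $\exp(n^{0.9+o(1)})$ choices of $v$. Considering $v=0$ and $v\ne0$ separately shows that
$$\rho(w')\le\rho_*(w)+n^{-0.4}.\tag{8}$$

Call $\eta\in\mathbb R^n$ *regular* if
$$\Big|\sum_i\eta_i\Big|\le n^{0.98},\qquad\big|\|\eta\|^2-n\big|\le n^{0.98},\qquad\sum_i(|\eta_i|-V/6)_+^2\le n^{0.98}+Cne^{-cV^2}.$$
For suitable $c,C$, Bernstein's inequality shows that a vector with independent standardized coordinates is regular except with probability $\exp(-n^{0.95})$. Thus, with overwhelming probability, $Av/\|v\|$ is regular for every nonzero $v$.

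Fix $v$ and condition on values of the columns in $J$ for which $\eta=Av/\|v\|$ is regular. If $v=0$, let $\eta$ be any fixed regular vector. We apply the max–min form of Lemma 3 to the transpose of the remaining columns, with the following choices:

- $E_1$ consists of the vectors $w'$ that occur with this $v$.
- $E_2$ consists of the grid vectors $z\in[0,2V/\sqrt n]^n$ with $|\langle z,u\rangle-V|\le\varepsilon_0$, for a negligible $\varepsilon_0$ chosen below.
- $\psi(w',z)=\langle z,Av\rangle-\chi(w'+v)$.

The size conditions hold: the sets have size $\exp(O(n\log d))$, $\|w'\|\|z\|\le6V/\sqrt n$, and $\|w'\|_\infty\|z\|_\infty\le2Vn^{-1.4}$. The Gaussian objective is
$$\|z\|\langle g,w'\rangle+\langle z,x\rangle-\chi(w),\qquad x:=\|w'\|\xi+Av=\frac{\rho(w')\xi+\rho(v)\eta}{\sqrt n}.\tag{9}$$

With probability tending to 1, (3) holds, $\xi$ is regular, and $|\langle\xi,\eta\rangle|\le n^{0.98}$. On this event the following estimates hold simultaneously for all $w'\in E_1$. First, by (3) and (8),
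$$\langle g,w'\rangle\le h\|w'\|_1+\|p\|\|w'\|\le h\|w\|_1+\sigma\rho_*(w)+\varepsilon.$$
Second, $\langle x,u\rangle=\varepsilon$ and $\|x\|^2=\rho(w')^2+\rho(v)^2+\varepsilon=\rho(w)^2+\varepsilon$. Third, let $\bar x$ be $x$ with its coordinates clipped to $[-V/\sqrt n,V/\sqrt n]$. Since $\rho(w'),\rho(v)\le3$,
$$|x_i-\bar x_i|\le\frac3{\sqrt n}\big[(|\xi_i|-V/6)_++(|\eta_i|-V/6)_+\big],$$
so $\|x-\bar x\|=\varepsilon$.

Let $z$ be the rounding of $Vu-\bar x$. These estimates give
$$\langle z,u\rangle=V+\varepsilon,\qquad\|z\|=\sqrt{V^2+\rho(w)^2}+\varepsilon,\qquad\langle z,x\rangle=-\rho(w)^2+\varepsilon.$$
Choose $\varepsilon_0$ to bound the first of these errors, so that $z\in E_2$. At this $z$, the objective (9) is at most $\varepsilon$.

Lemma 3 and a union bound over $v$ now give, for every admissible grid vector $w$, some $z\in E_2$ with $\langle z,Aw\rangle\le\chi(w)+\varepsilon$. Since $z\ge0$, it follows that
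$$M(w)\langle z,u\rangle\le\chi(w)+\varepsilon.$$
As $\chi(w)=O(h^2)$ and $M(w)\ge-1$, this forces $|M(w)|=O(h)$. We may therefore replace $\langle z,u\rangle$ by $V$ at negligible cost. ∎

### F. Proof of Proposition 1

Work on the events of Lemmas 4 and 5. By (1), for $0\le\rho\le3$,
$$\sqrt{V^2+\rho^2}-h-\sigma\rho\ge\frac{(\rho-r)^2}{3h}.\tag{10}$$
First let $w$ be a maximizer with at most $3n$ nonzero coordinates. By Lemma 4, $M(w)\ge V-\varepsilon>0$.

Suppose that $\rho(w)>3$. Then $tw$ is admissible for $t=3/\rho(w)\in(0,1)$, and Lemma 5 gives
$$\ell(t):=tV^2+9-\sqrt{V^2+9}\,(th+3\sigma)\le\varepsilon.$$
But $\ell$ is affine, $\ell(0)\to9-3\sqrt2>0$, and (10) gives $\liminf\ell(1)\ge(3-\sqrt2)^2/3>0$. This is a contradiction.

So $w$ is admissible. Write $\rho=\rho(w)$ and $\rho_*=\rho_*(w)$. Lemma 5 and (10) give
$$V\big(M(w)-V\big)+\sqrt{V^2+\rho^2}\,\Big[\frac{(\rho-r)^2}{3h}+\sigma(\rho-\rho_*)\Big]\le\varepsilon.$$
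The first term is at least $-\varepsilon$, and both terms in the bracket are nonnegative. Hence $M(w)-V$, $\rho-r$ and $\rho-\rho_*$ are negligible. So is $n\|w\|_\infty^2=\rho^2-\rho_*^2$. This proves the proposition for sparse maximizers.

The maximizers form a polytope $P$, and each of its vertices $w$ has at most $n+1$ nonzero coordinates. Otherwise some $e\ne0$ supported on $\operatorname{supp}w$ would satisfy $Ae=0$ and $\sum_j\operatorname{sign}(w_j)e_j=0$, and $w\pm te$ would lie in $P$ for small $t$.

The sparse case therefore applies to any two vertices $w_1,w_2$ and to their midpoint. By the parallelogram law,
$$\rho(w_1-w_2)^2=2\rho(w_1)^2+2\rho(w_2)^2-4\rho\big(\tfrac{w_1+w_2}2\big)^2=\varepsilon.$$
Thus $P$ has diameter at most $\varepsilon/\sqrt n$, and the estimates extend to all of $P$. ∎

### G. Proof of Theorem 1

We need a standard Cramér-type estimate, whose proof we include.

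**Lemma 6.** *Let $U=\sum_je_j\zeta_j$, where the $\zeta_j$ are independent and standardized, $\|e\|=1$ and $\|e\|_\infty\le\kappa$. If $x\ge1$ and $x^3\kappa\le c$, then $\mathbb P(U>x)=Q(x)(1+O(x^3\kappa))$.*

**Proof.** The cumulant generating functions of the $\zeta_j$ have uniformly bounded third derivatives on $[-1,1]$. Hence $\log\mathbb Ee^{xU}=x^2/2+O(x^3\kappa)$.

Tilt the distribution by $e^{xU}$. The summands remain independent, $U$ has mean $x+O(x^2\kappa)$ and variance $1+O(x\kappa)$, and the third absolute central moments of the summands sum to $O(\kappa)$. By the Berry–Esseen theorem, the tilted distribution function of $U-x$ is uniformly within $O(x^2\kappa)$ of the standard normal one.

The function $t\mapsto e^{-xt}\mathbf 1\{t>0\}$ has total variation 2 and standard normal expectation $e^{x^2/2}Q(x)\ge c/x$. Undoing the tilt gives
$$\mathbb P(U>x)=e^{-x^2/2+O(x^3\kappa)}\big(e^{x^2/2}Q(x)+O(x^2\kappa)\big)=Q(x)\big(1+O(x^3\kappa)\big).\qquad∎$$

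Fix $k\ge1$ and a set $I$ of $k$ examples. Apply Proposition 1 to the other $n-k$ rows, and let $V',r'$ be the corresponding constants. With overwhelming probability, uniformly in $I$,
$$\frac{\gamma^I}{\|\hat w^I\|}=\frac{V'}{r'}+\varepsilon,\qquad\frac{\|\hat w^I\|_\infty}{\|\hat w^I\|}=\varepsilon.$$
Condition on values of those rows for which this holds. The variables $(A\hat w^I)_i$, $i\in I$, are then independent. Since $V'/r'\asymp h$, Lemma 6 and (2) show that each exceeds $\gamma^I$ with probability
$$(1+o(1))\,Q(V'/r'+\varepsilon)=(1+o(1))\,\lambda/n.$$
By Lemma 2, all examples in $I$ are slack with probability $(1+o(1))(\lambda/n)^k+O(n^{-k-1})$. Summing over ordered $k$-tuples of distinct examples gives
$$\mathbb E\big[N(N-1)\cdots(N-k+1)\big]=(1+o(1))\lambda^k+O(1/n).\tag{11}$$

*Part 2.* If $\lambda\to\lambda_0<\infty$, then (11) and the method of factorial moments give the Poisson limit. If $\lambda\to\infty$, then (11) with $k=1,2$ and Chebyshev's inequality give $N/\lambda\to1$.

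*Part 1.* Passing to subsequences on which $\lambda$ converges in $[0,\infty]$, part 2 gives $\mathbb P(N=0)=e^{-\lambda}+o(1)$. By Lemma 4, $\gamma>0$ with probability tending to 1. Since $\lambda/n\to0$, Markov's inequality and (11) give $\mathbb P(N\ge n_*)\to0$. On the event that $\gamma>0$ and $N<n_*$, Lemma 1 shows that $\hat f$ is lossless and that the equivalence holds exactly when $N=0$.

*Part 3.* Here $\lambda\asymp n^{3/2}d^{-1/2}(\log n)^{-1/4}\to\infty$. By part 2, $N\sim\lambda$ and $\log(n_*/N)\sim\frac{a-1}2\log n$ in probability. Both bounds in Lemma 1 are then of order $\lambda\log n$, so $\Delta(\hat f)\asymp\sqrt{n/d}\,(\log n)^{3/4}$. ∎
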